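# How Much Delay Can Sparse Parameter Averaging Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training over slow networks relies on overlapping communication with computation. SPARTA does this by averaging a small block of parameters at each step and writing the result back τ steps later. We determine when this is stable if the blocks are visited in a fixed order and their number is large. For strongly convex quadratics with a common Hessian, an explicit integral gives the exact threshold. The delays that are safe at every learning rate η ≤ 1/L are exactly τ ≤ 490. The positive delays that are safe at every η < 2/L are exactly 1, 2, 4, 6, 8, 10 and 12. If workers have different Hessians, a one-step delay can already cause divergence, and the critical learning rate is asymptotic to 2π²/(Lτ ln κ ln ln κ), where κ is the condition number. For smooth strongly convex losses that may change at every step, we find the threshold in closed form.

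## 1. Introduction

Federated Averaging (FedAvg) (McMahan et al., 2017) saves bandwidth by averaging all parameters once every $H$ steps. SPARTA (Anonymous, n.d.) spends the same budget on a fraction $p=1/H$ of the parameters at every step. Its analysis shuffles the coordinates once, cycles through them, and recovers the FedAvg bound in the absence of delay. Its authors also propose overwriting each block with an average that is $\tau$ steps old, and observe little damage up to $\tau=10$.

We ask which delays are safe for this rule. If the whole model is merged at once, all of them are. Each new iterate is then a convex combination of a gradient step and an old average, so the largest distance between two runs cannot grow. The same holds coordinate by coordinate for diagonal Hessians. In general, however, rolling back one block disturbs the blocks that are about to be sent, and the disturbance can travel with the schedule and grow.

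In Section 3, we define the algorithm and three classes of losses. In Section 4, we give the threshold for each class, with a convergence guarantee on one side and a divergent instance on the other. None of these thresholds shrinks to zero as $p\to0$. Formal statements and proofs are in Appendix A.

## 2. Background

Let $\theta_k^{(t)}\in\mathbb R^D$ be the model of worker $k\in\{1,\dots,K\}$ at step $t$, and let $\bar\theta^{(t)}$ be the average over workers. Worker $k$ uses an $L$-smooth, $\mu$-strongly convex loss $f_{k,t}$ at step $t$. We assume $\kappa=L/\mu>1$ and $0<\eta<2/L$, and put
$$a=1-\eta L,\qquad b=1-\eta\mu .$$

Lee et al. (2022) analyze cyclic partial averaging without delay, with $\eta L=O(1/H)$. Ajanthan et al. (2026) prove consensus for random masks with a learning rate proportional to $p$. They treat delay by adding a moving-average correction and assuming that staleness drifts slowly. Maziane et al. (2026) prove convergence for a different, delay-corrected merge, with independent masks and bounded gradient moments. These results cover nonconvex losses, but they give only sufficient conditions and do not cover the cyclic stale overwrite. Streaming DiLoCo (Douillard et al., 2025) blends stale and local blocks using a mixing weight, which we include in our model.

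For delayed *gradients*, stability can be decided one Hessian eigenvalue at a time (Giladi et al., 2020). That approach fails here because the masks do not commute with the Hessian.

We borrow two ideas. Bhatia (2000) writes the truncation of a matrix to a band as an average of unitary conjugates and bounds it by a Lebesgue constant. Our Lemma A.2 is a dynamical form of this device, and Oswald (1994) used related Toeplitz examples for over-relaxation. Our energy arguments follow frequency-domain robust control (Megretski and Rantzer, 1997; Lessard et al., 2016), where time-varying perturbations are known to make such tests sharp (Shamma, 1994).

## 3. Delayed SPARTA

### 3.1. The Algorithm

Partition the coordinates into $H$ blocks, and let $P_t$ be the projection onto block $t\bmod H$. Fix a delay $1\le\tau<H$ and a mixing weight $0<\gamma\le1$. For $t\ge\tau$,
$$\theta_k^{(t)}=(I-\gamma P_t)\Big(\theta_k^{(t-1)}-\eta\nabla f_{k,t}(\theta_k^{(t-1)})\Big)+\gamma P_t\,\bar\theta^{(t-\tau)}.\tag{1}$$
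The case $\gamma=1$ is asynchronous SPARTA. A standard run starts all workers at one point and takes plain gradient steps before step $\tau$.

### 3.2. Safe and Unsafe Settings

**Classes of losses.** We consider three nested classes.

- *Shared quadratics* have one Hessian for all $k$ and $t$.
- *Local quadratics* have one Hessian for each worker.
- *General losses* may depend arbitrarily on $k$ and $t$, as with changing minibatches.

Linear terms are unrestricted, so each class allows additive gradient noise and different minimizers.

**Stability.** An instance is *stable* if any two solutions of (1) approach each other exponentially fast, whatever their first $\tau$ iterates. In particular, if the losses have a common minimizer, all workers converge to it.

A setting $(\tau,\gamma,a,b)$ is **safe** for a class if, for all sufficiently large $H$, every instance is stable, for every $K$, $D$ and partition.

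It is **unsafe** if there is $\rho>1$ such that, for all sufficiently large $H$, some instance has a solution with $\limsup_t\|\bar\theta^{(t)}\|^{1/t}\ge\rho$. We require this instance to have at most two workers, equal blocks of size at most two, and all losses minimized at $0$.

## 4. Results

| Losses | Threshold | Behavior for large $\kappa$ |
|---|---|---|
| Shared quadratics | $\gamma G=1$ | $1+\eta L\tau=\Theta(e^{\pi^2/\gamma})$, for $\eta\le 1/L$ |
| Local quadratics | $\eta L\sim\alpha_*$ | $\eta L\tau\sim 2\pi^2(2-\gamma)/(\gamma^2\ln\kappa\,\ln\ln\kappa)$ |
| General losses | $\gamma\Gamma=1$ | $\eta L\tau\sim 8/(\gamma^2\sqrt\kappa)$ |

*Table 1. Boundaries between safe and unsafe settings. The quantities $G$, $\alpha_*$ and $\Gamma$ are defined in (2)–(4).*

### 4.1. Shared Quadratics

With $\zeta=e^{i\varphi}$, define
$$G=\frac1{4\pi}\int_{-\pi}^{\pi}\left|\operatorname{Re}\frac{(b-a)\,\zeta\,(1-\zeta^\tau)}{(1-a\zeta)(1-b\zeta)}\right|d\varphi .\tag{2}$$
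A setting is safe if $\gamma G<1$ and unsafe if $\gamma G>1$ (Theorem A.1). Evaluating the integral gives Table 2 (Theorem A.5).

| Weight | Learning rates | Delays safe at every condition number |
|---|---|---|
| $\gamma=1$ | all $\eta\le1/L$ | exactly $1,2,\dots,490$ |
| $\gamma=1$ | all $\eta<2/L$ | exactly $1,2,4,6,8,10,12$ |
| $\gamma=1/2$ | all $\eta<2/L$ | every $\tau\le142$, but not $143$ |

*Table 2. Safe delays for shared quadratics.*

Safety is therefore not monotone in the delay: waiting four steps can be safe when waiting three is not.

Both sides already appear at moderate $H$. For $\eta\le1/L$, every delay up to 20 is stable once $H\ge200$, which includes the rate $p=0.005$ used in SPARTA's experiments. On the other side, take $H=D=5$, $\tau=3$ and $\gamma=1$. A standard run then diverges on a quadratic with $\kappa=19$ at the classical learning rate $2/(L+\mu)$.

### 4.2. Local Quadratics

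For fixed $\tau$ and $\gamma$, as $\kappa\to\infty$ the critical value of $\eta L$ is asymptotic to
$$\alpha_*=\frac{2\pi^2(2-\gamma)}{\gamma^2\,\tau\,\ln\kappa\,\ln\ln\kappa}\tag{3}$$
(Theorem A.8). Hence no fixed positive value of $\eta L$ is safe at all condition numbers, even with two workers and a one-step delay.

### 4.3. General Losses

Put
$$c=\frac{a+b}2,\qquad d=\frac{b-a}2,\qquad s=\sqrt{(1-a^2)(1-b^2)},\qquad q=\frac{a+b}{1+ab+s},$$
and, with the convention $q^0=1$,
$$\Gamma=1+\frac{d\sqrt{2(1-q^\tau)}-(1-cq-q^\tau+cq^{\tau-1})}{s}.\tag{4}$$
A setting is safe if $\gamma\Gamma<1$ and unsafe if $\gamma\Gamma>1$ (Theorem A.9). For example, take $\gamma=1$ and $\eta=2/(L+\mu)$, so that $c=q=0$. Every delay is then safe if $\kappa<3+2\sqrt2$, and every delay is unsafe if $\kappa>3+2\sqrt2$.

## 5. Conclusion

The delay tolerance of cyclic SPARTA has a sharp limit, and that limit depends strongly on how curvature varies between workers and between steps.

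These are worst-case results for plain gradient steps, and they do not conflict with the reported AdamW experiments. Shuffling the coordinates once does not improve the dimension-free thresholds (Corollary A.11), although our proof of this uses a dimension at least exponential in $H$.

Questions left open include (1) the equality cases and the exact thresholds at each finite $H$, (2) a single fixed non-quadratic loss, whose threshold lies between those given by $\Gamma$ and $G$, and (3) random shuffles in moderate dimension.

## References

T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. Manuscript submitted to ICML, n.d.

R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107, 2000.

A. Douillard et al. Streaming DiLoCo with overlapping communication: Towards a distributed free lunch. arXiv:2501.18512, 2025.

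N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? *ICLR*, 2020.

S. Lee, A. K. Sahu, C. He, and S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

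P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52, 1994.

J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39, 1994.

G. Szegő. Über die Lebesgueschen Konstanten bei den Fourierschen Reihen. *Mathematische Zeitschrift*, 9, 1921.

G. N. Watson. The constants of Landau and Lebesgue. *Quarterly Journal of Mathematics*, 1, 1930.

## A. Theoretical Analysis

A bar denotes an average over workers, and a superscript $*$ denotes complex conjugation. For a function $h$ of $\zeta=e^{i\varphi}$, let $\operatorname{av}[h]$ be its mean over the circle. Put
$$\omega=e^{2\pi i/H},\qquad h_H(\zeta)=\frac1H\sum_{j=0}^{H-1}h(\omega^j\zeta),$$
$$R_w=\frac1{1-w\zeta},\qquad\Delta=R_b-R_a,\qquad\nu=\frac1\gamma-1.$$
For a sequence of vectors, write $\hat u=\sum_t\zeta^tu_t$ and $\|u\|^2=\sum_t\|u_t\|^2$. We call $u$ *scheduled* if it has finite support and $P_tu_t=u_t$ for all $t$.

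Let $x_{k,t}$ be the difference between two solutions of (1), and let $u_{k,t}$ be the change that the merge makes to it at step $t$. The merge rule is equivalent to
$$P_tu_{k,t}=u_{k,t},\qquad \nu u_{k,t}+P_t(x_{k,t}-\bar x_{t-\tau})=0\qquad(t\ge\tau).\tag{5}$$
For quadratics, $x_{k,t}=W_kx_{k,t-1}+u_{k,t}$, where $W_k=I-\eta\nabla^2f_{k,t}$ is symmetric with spectrum in $[a,b]$. This system is linear, finite-dimensional and periodic. It is therefore stable as soon as every solution tends to zero, which holds if every $u_k$ is square-summable.

### A.1. Shared Quadratics

**Theorem A.1 (Exact threshold).** *For shared quadratics, a setting is safe if $\gamma G<1$ and unsafe if $\gamma G>1$. At any given $H$, all instances are stable if $\gamma\max M_H<1$, where*
$$M(\zeta)=\max_{a\le w\le b}\operatorname{Re}\big(1-(1-\zeta^\tau)R_w\big).$$

*Proof.* We use Lemmas A.2–A.4 below. By Lemma A.3, the maximum is attained at $a$ or $b$. Both endpoint functions have mean zero. The mean of their maximum is thus half the mean of their absolute difference, so $\operatorname{av}[M]=G$.

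*Safety.* Each deviation $x_{k,t}-\bar x_t$ is multiplied by $(I-\gamma P_t)W$ at each step, so it decays. For the average, let $u$ be $\bar u$ restricted to $\tau\le t\le T$, and put $y_t=\sum_{l\le t}W^{t-l}u_l$.

On $[0,T]$, the sequence $\bar x-y$ consists of the initial iterates followed by $W^{t-\tau+1}\bar x_{\tau-1}$. Its norm is bounded independently of $T$. Averaging (5) over workers and pairing it with $u$ gives
$$\nu\|u\|^2+\sum_t\langle u_t,y_t-y_{t-\tau}\rangle\le C\|u\|,$$
with $C$ independent of $T$. Now $\hat y=(I-\zeta W)^{-1}\hat u$. By Parseval's identity, the spectral theorem and Lemma A.2, the left side is at least
$$\operatorname{av}\big[(1/\gamma-M)\|\hat u\|^2\big]\ge(1/\gamma-\max M_H)\|u\|^2.$$
If $\gamma\max M_H<1$, then $\bar u$ is square-summable and $\bar x_t\to0$. Since $M_H\to G$ uniformly, this applies to all large $H$ when $\gamma G<1$.

*Divergence.* Choose $w(\varphi)\in\{a,b\}$ attaining $M$. The endpoint functions are even and real-analytic, so $w$ can be taken to be an even step function. In Lemma A.4 both $\mathcal A$ and $\mathcal B$ are then real, with $\mathcal A=1/\gamma-G<0$ and $\mathcal B\ge1/2$. ∎

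**Lemma A.2 (Flat spectrum).** *Let $u,v$ be scheduled and $h$ continuous. Let $F$ be $\langle\hat v,\hat u\rangle$ or $\|\hat v\|\|\hat u\|$. Then*
$$\operatorname{av}[hF]=\operatorname{av}[h_HF]=\operatorname{av}[h]\operatorname{av}[F]+o(1)\|u\|\|v\|$$
*as $H\to\infty$, with a bound on the $o(1)$ term that depends only on $h$ and $H$.*

*Proof.* The matrix $U=\sum_{j<H}\omega^jP_j$ is unitary, and $\hat u(\omega\zeta)=U\hat u(\zeta)$. The same holds for $v$, so $F(\omega\zeta)=F(\zeta)$. This gives the first equality. The second follows because $h_H\to\operatorname{av}[h]$ uniformly and $\operatorname{av}|F|\le\|u\|\|v\|$. ∎

**Lemma A.3 (Resolvent bounds).** *For $|\zeta|=1$ and $w\in[a,b]$:*

1. $\operatorname{Re}R_w\ge1/2$.
2. *The minimum of $\operatorname{Re}((1-\zeta^\tau)R_w)$ over $w$ is attained at $a$ or $b$.*
3. $|R_w-(R_a+R_b)/2|\le|\Delta|/2$.

*Proof.* In terms of the increasing parameter $\sigma=2w/(1+w^2)$,
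$$R_w=\frac12+\frac{\sqrt{1-\sigma^2}+i\sigma\sin\varphi}{2(1-\sigma\cos\varphi)}.$$
This proves part 1. Since $\operatorname{Re}(1-\zeta^\tau)\ge0$, the function in part 2 is a constant plus the ratio of a concave function of $\sigma$ to a positive affine one. Its superlevel sets are intervals, so its minimum is at an endpoint.

For part 3, put
$$Q=1+ab-(a+b)\cos\varphi>0.\tag{6}$$
Then
$$\operatorname{Re}[(R_w-R_a)(R_b-R_w)^*]=(w-a)(b-w)|R_aR_bR_w|^2Q\ge0.$$
So $R_w$ lies in the disc with diameter $[R_a,R_b]$. ∎

**Lemma A.4 (Circulant instances).** *Let $w(\varphi)$ be a step function on the circle with values in $[a,b]$. Put*
$$\mathcal A=\nu+\operatorname{av}[(1-\zeta^\tau)R_{w(\varphi)}],\qquad\mathcal B=\nu+\operatorname{av}[R_{w(\varphi)}].$$
*If $\operatorname{Re}(\mathcal A\mathcal B^*)<0$, the setting is unsafe for local quadratics. If $w$ is also even, it is unsafe for shared quadratics. In both cases a standard run diverges.*

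*Proof.* Put $w_j=w(2\pi j/H)$ and, for $0\le r\le1$,
$$\mathcal A(r)=\nu+\frac1H\sum_j\frac{1-(r\omega^j)^\tau}{1-w_jr\omega^j},\qquad\mathcal B(r)=\nu+\frac1H\sum_j\frac1{1-w_jr\omega^j}.$$
We have $\operatorname{Re}\mathcal B(r)\ge1/2$ and $\mathcal A(0)=\mathcal B(0)=1/\gamma$. By continuity and convergence of Riemann sums, there is a fixed $r_0<1$ with $\operatorname{Re}(\mathcal A(r_0)/\mathcal B(r_0))<0$ for all large $H$. Choose $r\in(0,r_0)$ at which this real part vanishes.

Let $W$ be the Hermitian matrix with entries $W_{t,l}=H^{-1}\sum_jw_j\omega^{j(t-l)}$, indexed modulo $H$. Its eigenvalues are the $w_j$. Give the first worker $W$ and the second its entrywise conjugate, with no linear terms. Identifying $\mathbb C^H$ with $\mathbb R^{2H}$ makes this a real instance with blocks of size two. If $w$ is even, then $W$ is real and the workers share a Hessian on $\mathbb R^H$.

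Start both workers at the all-ones vector $\mathbf 1$. Their iterates remain conjugate. So if $x_t$ is the first worker's iterate, the average is $\operatorname{Re}x_t$. Write the first worker's corrections as $v_te_t$, where $e_t$ is a coordinate vector and $v_t=0$ for $t<\tau$. Then
$$x_t=w_0^t\mathbf 1+\sum_{l\le t}v_lW^{t-l}e_l,\qquad\nu v_t+x_t[t]=\operatorname{Re}x_{t-\tau}[t]\quad(t\ge\tau).$$
Suppose that $V=\sum_tr^tv_t$ converges absolutely. Multiplying the second equation by $r^t$ and summing gives
$$\mathcal B(r)V=\operatorname{Re}\big[(\mathcal B(r)-\mathcal A(r))V\big]+\frac{r^\tau(1-w_0^\tau)}{1-w_0r}.$$
Thus $\mathcal B(r)V$ is real, and its product with $\operatorname{Re}(\mathcal A(r)/\mathcal B(r))$ equals the last term, which is positive. This contradicts the choice of $r$.

Hence $\sum_tr^t|v_t|=\infty$, and so $\sum_tr^t\|x_t\|=\infty$. Since $\|x_t\|\le\|x_{t-1}\|+\|\operatorname{Re}x_{t-\tau}\|$, it follows that $\sum_tr^t\|\operatorname{Re}x_t\|=\infty$. We may take $\rho=1/r_0$. ∎

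For the example in Section 4.1, take $H=5$, $\tau=3$, $\gamma=1$, $w_0=w_{\pm1}=0.9$ and $w_{\pm2}=-0.9$. Then $\mathcal A(1)=\frac25(0.640\ldots-0.891\ldots)<0$, so the required root $r<1$ exists.

### A.2. Critical Delays

Define
$$\Lambda_n=\frac2\pi\int_0^{\pi/2}\frac{|\sin nx|}{\sin x}\,dx,\qquad S_n=\frac2\pi\int_0^{\pi/2}\frac{|\sin nx-\sin x|}{\sin x}\,dx.$$

**Theorem A.5 (Safe delays).** *Taking suprema over learning rates and condition numbers,*
$$\sup_{\eta\le1/L}G=\frac{S_{2\tau+1}}4,\qquad\sup_{\eta<2/L}G=\frac{\Lambda_\tau+\mathbf 1\{\tau\text{ odd}\}}2,$$
*and Table 2 holds. If $\eta\le1/L$, all shared quadratics are stable whenever $\gamma(1+\pi\tau/H)S_{2\tau+1}<4$, and*
$$G=\frac1{\pi^2}\ln\frac{1+\eta L\tau}{1+\eta\mu\tau}+O(1)$$
*with an absolute implied constant.*

*Proof.* The function $M$ increases with the interval $[a,b]$, so both suprema follow by monotone convergence. We use $R_0=1$ and $R_{\pm1}=\frac12+\frac i2(\cot\varphi\pm\csc\varphi)$.

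As $[a,b]$ increases to $[0,1]$, the limit of $M$ is $T_\tau+\frac12|C_\tau|$. Here $C_\tau=\sum_{j=1}^\tau\cos j\varphi$, and $T_\tau$ is a trigonometric polynomial of mean zero and degree at most $\tau$. Since $2C_\tau(2x)=\sin((2\tau+1)x)/\sin x-1$, the mean of the limit is $S_{2\tau+1}/4$.

As $[a,b]$ increases to $[-1,1]$, the limit is almost everywhere
$$\frac{1+\cos\tau\varphi}2-\frac{\sin\tau\varphi\cot\varphi}2+\frac12\left|\frac{\sin\tau\varphi}{\sin\varphi}\right|.$$
The identity $\sin\tau\varphi/\sin\varphi=\sum_{j=0}^{\tau-1}\zeta^{\tau-1-2j}$ shows that $\sin\tau\varphi\cot\varphi$ has mean $1$ for even $\tau$ and $0$ for odd $\tau$. This gives the second supremum.

Lemma A.6 below gives
$$S_{981}<3.9994,\qquad S_{983}>4.0001,$$
$$\Lambda_{12}<1.997,\qquad\Lambda_{14}>2.05,\qquad\Lambda_{141}<2.996,\qquad\Lambda_{143}>3.0007.$$
Its lower bound for $S_n$ is increasing in $n$. Its upper bound is increasing for $n\ge9$ and is below $3$ for odd $3\le n\le41$. Also, $\Lambda_n$ increases strictly from $\Lambda_1=1$.

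With Theorem A.1, these facts prove Table 2 except for $\tau=1$ in its second row. In that case
$$\operatorname{Re}((1-\zeta)R_w)=(1+w)(1-\cos\varphi)|R_w|^2>0\qquad(\zeta\ne1),$$
so $G<1$.

For finite $H>\tau$, we have $(T_\tau)_H=0$. A continuous periodic function $h$ of total variation $\operatorname{Var}h$ satisfies $|h_H-\operatorname{av}[h]|\le\operatorname{Var}h/(2H)$. Bernstein's inequality $\operatorname{av}|C_\tau'|\le\tau\operatorname{av}|C_\tau|$ therefore gives
$$M_H\le(1+\pi\tau/H)\,S_{2\tau+1}/4.$$
For $\tau\le20$ and $H\ge200$, this is less than $\frac34(1+\pi/10)<1$.

Finally, estimate (7) below gives
$$G=\frac1{2\pi}\int_{\eta\mu}^{\eta L}\frac{|\sin\tau\varphi|}{\varphi}\,d\varphi+O(1).$$
The last claim follows from $\int_0^z|\sin y|\,dy/y=\frac2\pi\ln(1+z)+O(1)$. ∎

**Lemma A.6 (Lebesgue constants).** *The sequence $\Lambda_n$ is strictly increasing, and*
$$0<\Lambda_n-\frac4{\pi^2}\ln n-c_0<\frac{0.02}{n^2},\qquad c_0=0.989431\ldots$$
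*For odd $n\ge3$, with $c_1=c_0+\frac12-\frac{4\ln2}{\pi^2}=1.208509\ldots$,*
$$\left|S_n-\frac4{\pi^2}\ln n-c_1+\frac1n\right|\le\frac{8+4\ln n}{n^2}.$$

*Proof.* The first part is classical. Integrating the expansion $|\sin y|=\frac8\pi\sum_{j\ge1}\sin^2(jy)/(4j^2-1)$ gives the formula of Szegő (1921), for either parity of $n$:
$$\Lambda_n=\frac{16}{\pi^2}\sum_{j\ge1}\frac1{4j^2-1}\sum_{l=1}^{jn}\frac1{2l-1}.$$
Monotonicity is immediate. The digamma function satisfies $0<\psi(z+\frac12)-\ln z<1/(24z^2)$ for $z>0$. So the inner sum equals $\frac12\ln(jn)$ plus a constant plus an error in $(0,1/(48j^2n^2))$. This gives the estimate. The value of $c_0$ is from Watson (1930).

For the second part, write
$$|\sin nx-\sin x|-|\sin nx|=-\int_0^x\cos y\,\operatorname{sgn}(\sin nx-\sin y)\,dy.$$
With $h_j(y)=\sin(j(\pi/2-y))/j$, the square wave has the Fourier series
$$\operatorname{sgn}(\sin nx-\sin y)=-\frac{2y}\pi+\frac4\pi\sum_{j\ge1}h_j(y)\cos j(nx-\tfrac\pi2).$$
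Its partial sums are uniformly bounded, so we may integrate term by term. Putting $g_j(x)=\frac1{\sin x}\int_0^xh_j(y)\cos y\,dy$, we obtain
$$S_n-\Lambda_n=\frac4{\pi^2}\int_0^{\pi/2}\Big(x-\tan\frac x2\Big)dx-\frac8{\pi^2}\sum_{j\ge1}I_j,$$
where $I_j=\int_0^{\pi/2}g_j(x)\cos j(nx-\frac\pi2)\,dx$. The first term equals $c_1-c_0$.

Since $h_j$ is 1-Lipschitz, $|h_j-g_j|\le\tan(x/2)$. The identity $g_j'=(h_j-g_j)\cot x$ then gives $|g_j'|\le1/2$ and $|g_j''|\le3/\sin x$. As $n$ is odd, integration by parts yields
$$I_j=\frac{\sin^2(j\pi/2)}{j^2n}-\frac1{jn}\int_0^{\pi/2}g_j'(x)\sin j(nx-\tfrac\pi2)\,dx.$$
The leading terms contribute $-1/n$ to $S_n-\Lambda_n$.

Split the remaining integral at $1/(jn)$, and integrate the second piece by parts again. The integral is at most $(\frac32+3\ln(2jn))/(jn)$ in absolute value. Using $\sum_jj^{-2}\ln j<1$, the total remainder is at most $(7.3+4\ln n)/n^2$. Adding the error in $\Lambda_n$ completes the proof. ∎

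**Lemma A.7 (Low-frequency estimates).** *Let $\alpha=1-a\le1$ and $\beta=1-b$. Then*
$$\int_0^\pi\Big|\Delta-\frac i\varphi\mathbf 1_{[\beta,\alpha]}\Big|\,d\varphi=O(1),\tag{7}$$
$$\int_0^\pi\Big|(1-\zeta^\tau)\Delta-\frac{i\tau(\alpha-\beta)}\varphi\mathbf 1_{[\alpha,1]}\Big|\,d\varphi=O_\tau(\alpha).\tag{8}$$

*Proof.* For $0\le w\le1$ and $0<\varphi\le\pi$, we have $|1-w\zeta|\asymp1-w+\varphi$. Since $\Delta=(\alpha-\beta)\zeta R_aR_b$ and $|R_w-R_1|=(1-w)|R_wR_1|$,
$$|\Delta|=O\Big(\frac\alpha{(\alpha+\varphi)(\beta+\varphi)}\Big),\qquad R_w=\frac i\varphi+O\Big(1+\frac{1-w}{\varphi^2}\Big).$$
The first bound handles both integrals outside the indicated intervals. On $[\beta,\alpha]$, the expansion of $R_b$ and the bound $R_a=O(1/\alpha)$ give (7). On $[\alpha,1]$, expanding both resolvents gives
$$(1-\zeta^\tau)\Delta=\frac{i\tau(\alpha-\beta)}\varphi\big(1+O_\tau(\varphi+\alpha/\varphi)\big),$$
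which proves (8). ∎

### A.3. Local Quadratics

**Theorem A.8 (Critical learning rate).** *Fix $\tau$, $\gamma$ and $\varepsilon\in(0,1)$. For local quadratics and all sufficiently large $\kappa$, every $\eta$ with $\eta L\le(1-\varepsilon)\alpha_*$ is safe, and every $\eta$ with $(1+\varepsilon)\alpha_*\le\eta L<2$ is unsafe.*

*Proof. Safety.* We define two operators on the scheduled sequences supported in $[\tau,T]$. With $y_t=\sum_{l\le t}W_k^{t-l}u_l$, put
$$(\mathsf A_ku)_t=\nu u_t+P_t(y_t-y_{t-\tau}),\qquad(\mathsf B_ku)_t=\nu u_t+P_ty_t\qquad(\tau\le t\le T).$$
Let $X=\frac12\operatorname{av}|\Delta|$ and $Y=\frac12\operatorname{av}|(1-\zeta^\tau)\Delta|$.

By Lemma A.3, $(I-\zeta W_k)^{-1}$ is within $|\Delta|/2$ of the scalar $(R_a+R_b)/2$ in operator norm. This scalar has mean $1$, as does its product with $1-\zeta^\tau$. Parseval's identity and Lemma A.2 give, as $H\to\infty$,
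$$\|\mathsf B_k-I/\gamma\|\le X+o(1),\qquad\|\mathsf A_k-I/\gamma\|\le Y+o(1).$$
Part 1 of Lemma A.3 also gives $\langle u,\mathsf B_ku\rangle\ge(\nu+\frac12)\|u\|^2$. Therefore
$$\langle\mathsf B_ku,\mathsf A_ku\rangle\ge\Big[\frac{2-\gamma}{2\gamma^2}-\Big(\frac1\gamma+X\Big)Y-o(1)\Big]\|u\|^2.\tag{9}$$

By Lemma A.7, with $\alpha=\eta L$,
$$X=\frac{\ln\kappa}{2\pi}+O(1),\qquad Y\le\frac{\tau\alpha}{2\pi}\Big(\ln\frac1\alpha+O_\tau(1)\Big).$$
Since $\ln(1/\alpha_*)\sim\ln\ln\kappa$, the bracket in (9) is positive for $\alpha\le(1-\varepsilon)\alpha_*$ once $\kappa$, and then $H$, are large.

Now let $u_k$ be the actual corrections restricted to $[\tau,T]$. Equation (5) reads
$$\mathsf B_ku_k=\frac1K\sum_l(\mathsf B_l-\mathsf A_l)u_l+O(1),$$
where the error comes from the initial iterates and has norm bounded independently of $T$. Thus the vectors $\mathsf B_ku_k$ agree up to $O(1)$. Summing over $k$ gives $\sum_k\mathsf A_ku_k=O(1)$. It follows that
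$$\sum_k\langle\mathsf B_ku_k,\mathsf A_ku_k\rangle\le C\Big(1+\sum_k\|u_k\|\Big).$$
Together with (9), this bounds every $\|u_k\|$ independently of $T$.

*Divergence.* Put $\alpha=(1+\varepsilon)\alpha_*$ and $\beta=2/\kappa$. Since $[\beta,\alpha]\subset[\eta\mu,\eta L]$, we may shrink the spectral interval and assume $a=1-\alpha$ and $b=1-\beta$. Fix a large $N$, and take $\kappa$ so large that $N\beta<\alpha/N$ and $N\alpha<1$. Define
$$w(\varphi)=\begin{cases}a,&\varphi\in(-\alpha/N,\,N\beta)\cup[N\alpha,\pi],\\ b,&\text{elsewhere in }(-\pi,\pi].\end{cases}$$
We estimate the numbers $\mathcal A$ and $\mathcal B$ of Lemma A.4 as $\kappa\to\infty$.

First, $|\mathcal A-1/\gamma|\le Y\to0$. Next,
$$\operatorname{Re}R_w-\frac12=\frac{1-w^2}{2|1-w\zeta|^2}=O\Big(\frac{1-w}{(1-w+|\varphi|)^2}\Big).$$
The value $a$ is used only where $|\varphi|\le\alpha/N$ or $|\varphi|\ge N\alpha$. The value $b$ is used only where $|\varphi|\ge N\beta$. Hence $\operatorname{Re}\mathcal B=\nu+\frac12+O(1/N)$.

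For the imaginary parts, the contributions of $\varphi$ and $-\varphi$ cancel wherever $w(\varphi)=w(-\varphi)$. Lemma A.7 gives
$$\operatorname{Im}\mathcal B=\frac1{2\pi}\Big(\int_{N\beta}^{\alpha/N}-\int_{N\alpha}^{\pi}\Big)\operatorname{Im}\Delta\,d\varphi\sim\frac{\ln\kappa}{2\pi}.$$
The same formula with $(1-\zeta^\tau)\Delta$ in place of $\Delta$ gives $\operatorname{Im}\mathcal A\sim-\frac{\tau\alpha}{2\pi}\ln\frac1\alpha$. Consequently
$$\operatorname{Re}(\mathcal A\mathcal B^*)=-\varepsilon\,\frac{2-\gamma}{2\gamma^2}+O_\gamma(1/N)+o(1).$$
This is negative once $N$, and then $\kappa$, are large. Lemma A.4 applies. ∎

### A.4. General Losses

The function $Q$ in (6) satisfies
$$Q=|1-c\zeta|^2-d^2,\qquad \frac1Q=\frac1s\sum_{j\in\mathbb Z}q^{|j|}\zeta^j.$$
Put $\xi=(1-c\zeta^*)/Q$. Reading off Fourier coefficients gives
$$J_0:=\operatorname{av}\Big[\frac{d^2}Q\Big]=\frac{d^2}s,\qquad J_2:=\operatorname{av}\Big[\frac{|1-\zeta^\tau|^2}Q\Big]=\frac{2(1-q^\tau)}s,$$
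$$J_1:=\operatorname{av}[(1-\zeta^\tau)\xi]=\frac{1-cq-q^{\tau-1}(q-c)}s.$$
Thus $1/\gamma-\Gamma=\nu+J_1-\sqrt{J_0J_2}$.

Since $s\le1-ab$, we have $|c|\le|q|<1$, and $q$ has the sign of $c$. Hence $sJ_1\ge(1-|q|)(1+|c|)>0$. Completing the square shows that, for any complex vectors $x,u$,
$$\|(1-c\zeta)x-u\|^2-d^2\|x\|^2=Q\|x-\xi u\|^2-\frac{d^2}Q\|u\|^2.\tag{10}$$

**Theorem A.9 (Closed-form threshold).** *For general losses, a setting is safe if $\gamma\Gamma<1$, with a convergence rate independent of $H$, $K$ and $D$. It is unsafe if $\gamma\Gamma>1$. If $\eta L=z/(\tau\sqrt\kappa)$ with $z$ and $\tau$ fixed, then $\Gamma\to\sqrt{z/8}$ as $\kappa\to\infty$.*

*Proof. Safety.* The gradient of $f_{k,t}-\frac{L+\mu}4\|\cdot\|^2$ is $\frac{L-\mu}2$-Lipschitz. Therefore
$$x_{k,t}=cx_{k,t-1}+dg_{k,t}+u_{k,t},\qquad\|g_{k,t}\|\le\|x_{k,t-1}\|.$$
Fix $T$. Extend $(\bar x_t)_{0\le t\le T}$ by zero for $t<0$ and by $c^{t-T}\bar x_T$ for $t>T$. Restrict $\bar u$ to $[\tau,T]$, and define $\bar g$ outside that interval so that the averaged recursion holds at all times. By (5), Lemma A.10 below applies and gives
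$$(1+\varepsilon)\sum_{t=0}^T\|\bar x_t\|^2\le\sum_{t=\tau}^T\|\bar g_t\|^2+C\sum_{t=0}^{\tau-1}\|\bar x_t\|^2.\tag{11}$$

The deviations $\delta_{k,t}=x_{k,t}-\bar x_t$ satisfy
$$\|\delta_{k,t}\|\le|c|\,\|\delta_{k,t-1}\|+d\,\|g_{k,t}-\bar g_t\|.$$
Since $d/(1-|c|)<1$, Young's convolution inequality gives (11) for the pair $(\delta_k,\,g_k-\bar g)$ as well, after decreasing $\varepsilon$.

Add these $K$ inequalities to $K$ times (11). With $E_t=\sum_k\|x_{k,t}\|^2$, we have $\sum_k\|g_{k,t}\|^2\le E_{t-1}$. Letting $T\to\infty$ gives
$$\varepsilon\sum_{t\ge0}E_t\le C\sum_{t=0}^{\tau-1}E_t.$$
The same bound holds from any starting time, with constants depending only on the setting. The tail sums of $E_t$ therefore shrink by a fixed factor every $\tau$ steps.

*Divergence.* Take $D=H$ and identical workers. For $r<1$, put $\zeta_j=r\omega^j$ and
$$\chi_j=\xi(\omega^j)-\sigma\,\frac{1-\omega^{-j\tau}}{Q(\omega^j)}.$$
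Choose the real number $\sigma$ so that $\nu+H^{-1}\sum_j(1-\zeta_j^\tau)\chi_j=0$. This is possible for $r$ near $1$ and $H$ large, and $\sigma\to(\nu+J_1)/J_2$ as $(r,H)\to(1,\infty)$. Define
$$x_t[l]=\frac{r^{-t}}H\sum_j\chi_j\,\omega^{j(l-t)},\qquad u_t=r^{-t}e_t.$$
These vectors are real because $\chi_{-j}=\chi_j^*$, and they satisfy (5) by the choice of $\sigma$. Moreover,
$$r^{2t}\big(\|x_t-cx_{t-1}-u_t\|^2-d^2\|x_{t-1}\|^2\big)=\frac1H\sum_j\Big(|(1-c\zeta_j)\chi_j-1|^2-d^2r^2|\chi_j|^2\Big).$$
By (10), the right side tends to $(\nu+J_1)^2/J_2-J_0$. This limit is negative, since $0<\nu+J_1<\sqrt{J_0J_2}$.

So for a fixed $r<1$ and all large $H$, we have $x_t=cx_{t-1}+dg_t+u_t$ with $\|g_t\|<\|x_{t-1}\|$. A scaled Householder reflection gives a symmetric matrix $\Sigma_t$ with $\|\Sigma_t\|\le1$ and $\Sigma_tx_{t-1}=g_t$. The Hessians $((1-c)I-d\Sigma_t)/\eta$ have spectrum in $[\mu,L]$. With these Hessians and no linear terms, $x_t$ solves (1), and $\|x_t\|=r^{-t}\|x_0\|>0$.

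*Asymptotics.* Under the stated scaling, $s\sim2\eta\sqrt{L\mu}$ and $1-q\sim\eta\sqrt{L\mu}$. Hence $J_0J_2\to z/8$. The identity
$$sJ_1=(1-q)(1+c)+(q-c)(1-q^{\tau-1})$$
gives $J_1\to1$. ∎

**Lemma A.10 (Gain of the average).** *If $\gamma\Gamma<1$, there is $\varepsilon>0$ such that the following holds for all large $H$. Let $u$ be scheduled, let $g$ have finite support, and put $x_t=\sum_{l\le t}c^{t-l}(dg_l+u_l)$. If*
$$\nu\|u\|^2+\sum_t\langle u_t,x_t-x_{t-\tau}\rangle=0,$$
*then $\|g\|^2\ge(1+\varepsilon)\|x\|^2$.*

*Proof.* Put $y=\hat x-\xi\hat u$ and $Z=\operatorname{av}[Q\|y\|^2]$. By (10) and Lemma A.2,
$$d^2(\|g\|^2-\|x\|^2)=Z-(J_0+o(1))\|u\|^2.$$
The hypothesis, Lemma A.2 and the Cauchy–Schwarz inequality give
$$(\nu+J_1+o(1))\|u\|^2=-\operatorname{Re}\operatorname{av}\langle\hat u,(1-\zeta^\tau)y\rangle\le\sqrt{(J_2+o(1))Z}\;\|u\|.$$
Since $\nu+J_1>\sqrt{J_0J_2}$, we obtain $Z\ge J\|u\|^2$ for a fixed $J>J_0$ and all large $H$. So $\|g\|^2-\|x\|^2$ is at least a fixed positive multiple of $Z+\|u\|^2$. Finally, $\|x\|^2=O(Z+\|u\|^2)$, because $\xi$ and $1/Q$ are bounded. ∎

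### A.5. Random Shuffling

**Corollary A.11.** *Fix an unsafe setting and a sufficiently large $H$. There are instances in the same class, chosen before a uniformly random partition into $H$ equal blocks is drawn, that diverge with probability tending to one as their dimension grows.*

*Proof.* Take the direct sum of $N$ copies of a divergent instance of dimension $D_0\in\{H,2H\}$, with the same initial iterates in each copy. The copies evolve separately. The run therefore diverges if any one copy receives its original block labels.

For fixed $m$, the labels of the first $m$ copies converge in distribution to independent uniform labels as $N\to\infty$. The probability that no copy is labelled correctly thus has upper limit at most $(1-H^{-D_0})^m$. Letting $m\to\infty$ proves the claim. ∎
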